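\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\opt}{\operatorname{opt}}

\title{The Exact Price of Pure Differential Privacy for Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marginals are commonly released by adding noise to Fourier coefficients, with a
separate privacy budget for each coefficient. Under pure differential privacy
the budgets must sum to at most $\eps$, and the resulting error is far from
optimal. We replace this sum by the expected ground state energy of a spin glass
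whose coupling strengths are the budgets. For every sufficiently dense weighted
workload of fixed order $k\ge3$, we prove that the resulting convex program
gives the least error of \emph{any} $\eps$-differentially private mechanism, up
to a factor $1+o(1)$.

For all $k$-way marginals of $d$ binary attributes, we find the optimal root mean
squared error per cell throughout the range $3\le k\le d/2$. It is
\[
\frac{1+o(1)}{2^k\eps}\,\sqrt{d\Big(E_k^2-2H\big(\tfrac{k}{d+k}\big)\Big)}\;
\sum_{j=0}^k\sqrt{\tbinom dj\tbinom kj},
\]
where $H$ is the binary entropy in nats and $E_k$ is the Parisi ground state
energy of the Ising $k$-spin model. In this range, this closes the gap left open
by Cormode, Procopiuc, Srivastava and Yaroslavtsev, including the leading
constant. A mechanism whose running time is polynomial in the input and output
sizes attains the optimum when $k\to\infty$, and comes within a factor
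$\sqrt{2\ln2}/E_k$ of it for fixed $k$.
\end{abstract}

\section{Introduction}

Statistical agencies and data warehouses publish their data largely as
marginals, the tables of counts over subsets of the attributes. Differential
privacy~\cite{DMNS06} requires that these tables be perturbed. The data owner
would like to know how little noise suffices for a given collection of tables,
and how to distribute that noise.

Cormode, Procopiuc, Srivastava and Yaroslavtsev~\cite{CPSY} treated the second
question as one of \emph{budgeting}. In the Fourier strategy of Barak et
al.~\cite{BCDKMT}, coefficient $S$ receives Laplace noise of scale $1/\eps_S$,
and its variance enters the total error with a weight $w_S$ determined by the
workload. The best budgets minimize $\sum_S w_S/\eps_S^2$ subject to
$\sum_S\eps_S\le\eps$. For all $k$-way marginals with $k<d/2$, this gives error
$O\big(\frac k\eps\sqrt{\binom dk\binom{d+k}k}\big)$ per marginal. Cormode et al.\
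asked how to close the gap to the lower bound
$\tilde\Omega\big(\frac1\eps\sqrt{\binom dk}\big)$ of~\cite{KRSU}.

We show that their strategy and their objective are the right ones. What has to
change is the shape of the noise, and with it the constraint.

\smallskip\noindent{\bf Example.}
Consider all 3-way marginals. The error is dominated by the $m=\binom d3$
coefficients of degree three. The sum constraint gives each of them budget about
$\eps/m$, so the noise has magnitude $\Theta(d^3/\eps)$. Suppose instead that
coefficient $S$ gets noise $g_S/u$, where the $g_S$ are standard Gaussians. The
privacy loss of a record $x\in\{\pm1\}^d$ is then close to
$u\,|\sum_Sg_S\prod_{i\in S}x_i|$. Maximizing over $x$ amounts to finding the
ground state of a 3-spin glass, and the maximum is concentrated near
$uE_3\sqrt{md}$. This suggests that noise of magnitude
$E_3\sqrt{md}/\eps=\Theta(d^2/\eps)$ is enough once the Gaussian tails are
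repaired. We prove that it is enough, and that no mechanism improves on the
constant $E_3$. \qed

\smallskip\noindent{\bf Earlier approaches.}
Among mechanisms that add Gaussian noise, the optimum for any marginal workload
is known exactly~\cite{XHZK,LNT}. These mechanisms give only approximate privacy.
For pure privacy, the geometric methods of Hardt and Talwar~\cite{HT} and
Bhaskara et al.~\cite{BDKT} approximate the optimal error of any linear workload
within polylogarithmic factors.

The closest earlier result is due to Nikolov~\cite{Nik}. For fixed $k$, he showed
that the optimal error for all $k$-way marginals on large databases has order
$d^{(k+1)/2}/\eps$, with constants depending on $k$. His mechanism runs in time
polynomial in $d$ for $k=2$ (see also~\cite{CSS}), and he notes that no such
algorithm was known for $k\ge3$. Fitzsimons~\cite{Fit} and Zou~\cite{Zou}
recently obtained the conjectured worst-case rate in terms of the number of
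records. As in~\cite{CPSY}, we place no bound on the number of records.

\smallskip\noindent{\bf Our Contributions.}
Write $\chi_S(x)=\prod_{i\in S}x_i$. We study the budgeting problem
\begin{equation}\label{eq:program}
\text{Minimize: }\ \sum_S\frac{w_S}{\eps_S^2}\qquad
\text{Subject to: }\ \E\max_{x\in\{\pm1\}^d}\Big|\sum_S\eps_Sg_S\chi_S(x)\Big|\le\eps .
\end{equation}
\begin{itemize}
\item For each fixed $k\ge3$ and every dense weighted workload of order at most
$k$, the value of~\eqref{eq:program} is the optimal error over all
$\eps$-differentially private mechanisms, up to a factor $1+o(1)$
(Theorem~\ref{thm:dense}). No symmetry is assumed. For instance, any collection
of $d^{2k/3+1}$ equally weighted marginals is dense enough.
\item For all $k$-way marginals we evaluate the optimum, with its leading
constant, uniformly over $3\le k\le d/2$ (Theorem~\ref{thm:kway}).
\item Gaussian noise together with a small random set of dummy records gives pure
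privacy in time polynomial in the input and output sizes
(Proposition~\ref{prop:fast}). For all $k$-way marginals this is asymptotically
optimal as $k\to\infty$.
\end{itemize}
The main work is in the lower bound. We show that the sensitivity polytope of the
workload nearly contains a typical Gaussian vector of the largest size that its
mean width allows. To represent such a vector, we average the low-temperature
states of slightly perturbed copies of the spin glass. The perturbation removes
the nonlinear terms of high degree, and for $k\ge3$ symmetry leaves too few terms
of low degree to matter.

\smallskip\noindent{\bf Organization.}
Section~\ref{sec:defs} gives definitions and the results we quote.
Section~\ref{sec:framework} proves upper and lower bounds for an arbitrary
workload, and Section~\ref{sec:marginals} shows that they meet.
Section~\ref{sec:concl} states what remains open. One calculation is deferred to
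the appendix.

\section{Definitions}\label{sec:defs}

A database $D$ is a finite multiset of records from $\{\pm1\}^d$, and $N=2^d$.

\begin{definition}[\cite{DMNS06}]
A mechanism $\mathcal A$ is \emph{$\eps$-differentially private} if
$\Pr[\mathcal A(D)\in B]\le e^\eps\Pr[\mathcal A(D')\in B]$ for all measurable $B$
and all $D,D'$ that differ by adding or removing one record.
\end{definition}

Asymptotic statements are for $d\to\infty$. The parameter $\eps>0$ may depend on
$d$, but is at most a fixed constant. We write $g$ for a standard Gaussian
vector, $a\circ g$ for the entrywise product, and
$H(p)=-p\ln p-(1-p)\ln(1-p)$.

\smallskip\noindent{\bf Workloads and Fourier coefficients.}
For $T\subseteq[d]$, the marginal $C^TD$ counts the records with each of the
$2^{|T|}$ possible values on $T$. A workload assigns a weight $\alpha_T\ge0$ to
each $T$. A mechanism that outputs tables $y^T$ has error
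\[
\sup_D\sum_T\alpha_T\,\E\|y^T-C^TD\|_2^2 .
\]
Let $\opt$ be the infimum of this error over all $\eps$-differentially private
mechanisms. These may be biased, and their noise may depend on the data.

Let $\hat D_S=\sum_{x\in D}\chi_S(x)$. Cell $c$ of $C^TD$ equals
$2^{-|T|}\sum_{S\subseteq T}\chi_S(c)\hat D_S$. Substituting estimates $z_S$ for
the $\hat D_S$ gives tables that are consistent in the sense of~\cite{CPSY}. By
Parseval's identity, their weighted squared error is
\[
\sum_{S\in\F}w_S(z_S-\hat D_S)^2,\qquad\text{where }\
w_S=\sum_{T\supseteq S}\alpha_T2^{-|T|},\quad \F=\{S:w_S>0\}.
\]
Any output can be projected orthogonally onto the consistent tables without
increasing its error. So we may assume that every mechanism outputs a vector
$z\in\R^\F$. Note that $\sum_Sw_S=\sum_T\alpha_T$.

For $u\in\R^\F$ and $L\subseteq\F$, define
\[
\omega(u)=\E\max_x\Big|\sum_Su_Sg_S\chi_S(x)\Big|,\qquad
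\Gamma=\min_{u>0,\ \omega(u)\le1}\sum_S\frac{w_S}{u_S^2},\qquad
G_L=\Big(\sum_{S\in L}\sqrt{w_S}\Big)^2,
\]
and let $G=G_\F$. The value of~\eqref{eq:program} is $\Gamma/\eps^2$. The
function $\omega$ is a norm that is invariant under sign changes, so it is
nondecreasing in each $|u_S|$. The Gaussian maximal inequality gives
$\omega(u)\le\sqrt{2\ln(2N)}\,\|u\|_2$.

When we work in $\R^L$, we write $\chi(x)=(\chi_S(x))_{S\in L}$, and
$\|\cdot\|_K$ for the norm whose unit ball is the \emph{sensitivity polytope}
$K=\operatorname{conv}\{\pm\chi(x)\}$. Its dual norm is
$f\mapsto\max_x|\langle f,\chi(x)\rangle|$, which is at least $\|f\|_2$ by
Parseval. Hence
\begin{equation}\label{eq:ball}
\|z\|_K\le\|z\|_2 .
\end{equation}

\noindent{\bf Tools.} We use three standard results.

\begin{fact}[Bohnenblust--Hille inequality~\cite{Blei,DMP}]\label{fact:bh}
For each $k$ there is a constant $C_k$ such that, if all sets in $L$ have size at
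most $k$, then $\|f\|_{2k/(k+1)}\le C_k\max_x|\langle f,\chi(x)\rangle|$ for all
$f\in\R^L$. Dually, $\|z\|_K\le C_k\|z\|_{2k/(k-1)}$.
\end{fact}

\begin{fact}[Functional Santal\'o inequality~\cite{Ball,AKM}]\label{fact:santalo}
Let $\psi\colon\R^m\to\R\cup\{\infty\}$ be even and convex with
$0<\int e^{-\psi}<\infty$, and let $\psi^*$ be its Legendre transform. Then
$\int e^{-\psi}\int e^{-\psi^*}\le(2\pi)^m$.
\end{fact}

\begin{fact}[Hermite expansion and hypercontractivity~\cite{Janson}]\label{fact:hermite}
Let $f=\sum_nf^{(n)}$ be the decomposition by Hermite degree of a square
integrable function of $g$, and let $0\le\rho\le1$.
\begin{enumerate}
\item[(i)] $\E_{g'}f(\rho g+\sqrt{1-\rho^2}\,g')=\sum_n\rho^nf^{(n)}(g)$, where
$g'$ is an independent copy of $g$.
\item[(ii)] If $f$ is smooth with bounded derivatives, then
$\|f^{(n)}\|_{L^2}^2=\frac1{n!}\sum_{i_1,\dots,i_n}(\E\,\partial_{i_1}\cdots\partial_{i_n}f)^2$.
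\item[(iii)] $\|f^{(n)}\|_{L^p}\le(p-1)^{n/2}\|f^{(n)}\|_{L^2}$ for $p\ge2$, and
$\sum_n\rho^n\|f^{(n)}\|_{L^2}^2\le\|f\|_{L^{1+\rho}}^2$.
\end{enumerate}
\end{fact}

\section{The Framework}\label{sec:framework}

\subsection{Budgeting by Ground State Energy}

We first show that budgets which are feasible for~\eqref{eq:program}, and small
in Euclidean norm, can be realized under pure privacy. We keep the Gaussian
density where the privacy loss is small and extend its logarithm by tangent
planes elsewhere, as in Huber's loss~\cite{Huber}.

\begin{proposition}\label{prop:upper}
If $u>0$, $\omega(u)\le1$ and $s=\|u\|_2\le1/2$, then
$\eps^2\opt\le(1+O(\sqrt s))\sum_Sw_S/u_S^2$.
\end{proposition}

\begin{proof}
Let $m=|\F|$ and
\[
A=\big\{p\in\R^\F:\ \max_x|\langle p,u\circ\chi(x)\rangle|\le1+\sqrt s\big\},\qquad
\Psi(y)=\max_{p\in A}\big(\langle p,y\rangle-\tfrac12\|p\|_2^2\big).
\]
Draw $Y$ with density proportional to $e^{-\Psi}$, and release
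$z_S=\hat D_S+(1+\sqrt s)Y_S/(\eps u_S)$. Adding a record $x$ has the same effect
as shifting $Y$ by $\eps\,u\circ\chi(x)/(1+\sqrt s)$. By the definition of $A$,
this shift changes $\Psi$ by at most $\eps$. So the mechanism is private.

The function $g\mapsto\max_x|\langle g,u\circ\chi(x)\rangle|$ has mean at most $1$.
It is $s$-Lipschitz, so its variance is at most $s^2$. Chebyshev's inequality
gives $\Pr[g\in A]\ge1-s$. Applying Fact~\ref{fact:santalo} to the restriction of
$\frac12\|p\|_2^2$ to $A$, we get $\int e^{-\Psi}\le(2\pi)^{m/2}/(1-s)$. Also
$\Psi(y)\le\frac12\|y\|_2^2$. Hence the density of $Y$ is at least $1-s$ times the
standard Gaussian density, and the law of $Y$ is $(1-s)N(0,I)+s\nu$ for a
probability measure $\nu$.

Each $Y_S$ has an even log-concave density whose value at $0$ is at least
$1/(2\sqrt{2\pi})$. Therefore $\E Y_S^4=O(1)$. By Cauchy--Schwarz,
\[
\E Y_S^2\le1+s\Big(\int y_S^4\,d\nu\Big)^{1/2}\le1+(s\,\E Y_S^4)^{1/2}=1+O(\sqrt s).\qedhere
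\]
\end{proof}

\subsection{A Fast Mechanism via Dummy Records}

The set $A$ has $2N$ constraints. We can avoid it if we accept a union bound in
place of the ground state energy. In each record direction, the noise below is a
Gaussian convolved with a spike-and-slab distribution. Sparse Laplace
perturbation of the input is also used by Zou~\cite{Zou}, to make multiplicative
weights purely private.

\begin{proposition}\label{prop:fast}
Let $\emptyset\ne L\subseteq\F$, $M=G_L/\sum_{S\in L}w_S$ and
$\Lambda=\max\{\frac12,\ln(N/M)\}$. The coefficients in $L$ can be released with
$\eps$-differential privacy and weighted squared error
\[
2\,(1+\Lambda^{1/3})^3\,G_L/\eps^2 .
\]
Given the $w_S$, this takes $O(d|L|(|D|+|L|))$ expected operations on real
numbers.
\end{proposition}

\begin{proof}
Note that $1\le M\le|L|\le N$. Put $s=\sqrt{2\Lambda}\ge1$, $b=(2s)^{1/3}$,
$t=s+b$ and $\sigma=t/\eps$. The mechanism has two steps.
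\begin{enumerate}
\item Add to $D$ a Poisson number, with mean $M$, of uniformly random records.
Give each one an independent signed weight drawn from the Laplace distribution of
scale $\sigma/b$.
\item Compute the coefficients in $L$. Add to coefficient $S$ an independent
centered Gaussian of variance $v_S=\sigma^2\sqrt{G_L/w_S}$.
\end{enumerate}
The running time is immediate. The error is $\sigma^2G_L(1+2/b^2)$, which equals
$(s^{2/3}+2^{1/3})^3G_L/\eps^2$, as claimed.

For privacy, fix a record $x$. Since $\sum_S1/v_S=1/\sigma^2$, we have
$\operatorname{diag}(v)\succeq\sigma^2\chi(x)\chi(x)^T$. The dummy records equal
to $x$ are independent of the others, and their number is Poisson with mean
$r=M/N$. So the noise has the law of $\sigma\zeta\chi(x)$ plus an independent
vector, where $\zeta$ is a standard Gaussian plus $\mathrm{Poisson}(r)$ many
Laplace variables of scale $1/b$. Adding $x$ shifts $\zeta$ by $\eps/t$. It
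therefore suffices to show that the density $p$ of $\zeta$ satisfies $|p'|\le tp$.

Let $\phi$ be the standard Gaussian density. Write $p=e^{-r}(\phi+q)$, where $q$
collects the terms with at least one Laplace variable. Then $|q'|\le bq$, so
\[
e^{r}\big(|p'(z)|-tp(z)\big)\le(|z|-t)\phi(z)-sq(z).
\]
This is negative for $|z|\le t$. By symmetry it remains to treat $z=t+v$ with
$v>0$. The term with exactly one Laplace variable gives
\[
q(z)\ge r\int_{-\infty}^z\phi(y)\,\tfrac b2e^{-b(z-y)}\,dy\ \ge\ \tfrac{rb}4\,e^{-bz+b^2/2}.
\]
On the other hand, $v\phi(z)=e^{-bz+b^2/2}\,v\phi(s+v)$, and
$v\phi(s+v)\le\phi(s)\,ve^{-v}\le r/(e\sqrt{2\pi})<r/4$. Since $s,b\ge1$, we get
$v\phi(z)\le sq(z)$.
\end{proof}

\subsection{Lower Bounds from Gaussian Vectors}

The next bound applies to every mechanism. Its first step follows the reduction
to data-independent noise in~\cite{BDKT}. Its last step adapts the Knothe--Gromov
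transport proof of the isoperimetric inequality~\cite{MS}.

\begin{proposition}\label{prop:lower}
Let $L\subseteq\F$ and $a\in\R_{\ge0}^L$, and suppose that
$\E\|a\circ g\|_K\le\kappa$. Then for every $\eta>0$,
\[
\eps^2\opt\ \ge\ \frac{\big(\sum_{S\in L}(a_S^2w_S)^{1/3}\big)^3}{(1+\eta)^2\kappa^2}-\frac{\eps\,G_L}{2\eta}.
\]
\end{proposition}

\begin{proof}
Let $\mathcal A$ be private with finite error $\mathcal E$, and keep only its
coordinates in $L$. Let $D_n$ contain each record with an independent
multiplicity that is uniform in $\{0,\dots,n\}$. The laws of
$\mathcal A(D_n)-\hat D_n$ have bounded second moments. So a subsequence converges
weakly to a law $\mu$ with $\sum_Sw_S\int z_S^2\,d\mu\le\mathcal E$. Adding a fixed
record changes the law of $D_n$ by $1/(n+1)$ in total variation. Thus, for every
bounded continuous $f\ge0$ and every $v=\pm\chi(x)$, privacy gives
$\int f(z+v)\,d\mu\le e^\eps\int f\,d\mu$ in the limit.

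Let $Z$ be a sample from $\mu$ plus independent centered Gaussians with variances
$\tau_S^2=\sqrt{G_L/w_S}/(2\eta\eps)$. Let $q$ be the density of $Z$ and
$\sigma_S^2=\E Z_S^2$. Then
\begin{equation}\label{eq:smoothed}
\sum_S\frac1{2\tau_S^2}=\eta\eps,\qquad
\sum_Sw_S\sigma_S^2\le\mathcal E+\frac{G_L}{2\eta\eps}.
\end{equation}
The density $q$ is smooth and positive, and $\ln q(z)+\sum_Sz_S^2/(2\tau_S^2)$ is
convex because it is a log-Laplace transform. So for $v=\pm\chi(x)$,
\[
\eps\ \ge\ \ln q(z+v)-\ln q(z)\ \ge\ \langle\nabla\ln q(z),v\rangle-\eta\eps .
\]
It follows that $|\langle\nabla\ln q(z),y\rangle|\le(1+\eta)\eps\|y\|_K$ for all
$y$ and $z$.

Fix an order on $L$. Define $T_S(z)$ by applying the standard Gaussian quantile
function to $\Pr[Z_S\le z_S\mid Z_{<S}=z_{<S}]$. Then $T(Z)$ is a standard Gaussian
vector, and $\partial_ST_S(z)=q(z_S\mid z_{<S})/\phi(T_S(z))$. Writing $h$ for
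differential entropy, we have
\[
\E\ln\partial_ST_S(Z)=\tfrac12\ln(2\pi e)-h(Z_S\mid Z_{<S})\ \ge\ -\ln\sigma_S .
\]
By Jensen's inequality, $\E\,\partial_ST_S(Z)\ge1/\sigma_S$. Now integrate by parts
in $z_S$. This is valid because $T_S$ is increasing in $z_S$, $T_S(Z)$ is
integrable, and $\partial_S\ln q$ is bounded. We obtain
\[
\sum_S\frac{a_S}{\sigma_S}\le\sum_Sa_S\,\E\,\partial_ST_S(Z)
=-\E\langle a\circ T(Z),\nabla\ln q(Z)\rangle\le(1+\eta)\eps\kappa .
\]
H\"older's inequality gives
$\big(\sum_S(a_S^2w_S)^{1/3}\big)^3\le\big(\sum_Sa_S/\sigma_S\big)^2\sum_Sw_S\sigma_S^2$.
Together with~\eqref{eq:smoothed}, this proves the claim.
\end{proof}

\section{Optimal Release of Marginals}\label{sec:marginals}

\subsection{Dense Workloads of Fixed Order}

\begin{theorem}\label{thm:dense}
Fix $k\ge3$ and $\gamma>\frac{k(2k+5)}{3k+3}$. Consider any workload in which every
marginal has at most $k$ attributes and at most a $d^{-\gamma}$ fraction of the
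total weight. Then, uniformly over such workloads,
\[
\opt=(1+o(1))\,\Gamma/\eps^2 .
\]
\end{theorem}

The threshold for $\gamma$ is less than both $k$ and $2k/3+1$. For $k=3$ it is
$11/4$. For the rest of this subsection, fix $\delta>0$ with
$\gamma(k+1)/k>(2k+5)/3+2\delta$, and put
\[
\xi=d^{-(2k+5)/6-\delta},\qquad \beta=d\ln d .
\]
Let $V$ be the list of the $2N$ vectors $\pm\chi(x)\in\R^\F$. We approximate
$\omega$ by the free energy
\[
\omega_\beta(u)=\frac1\beta\,\E\ln\sum_{v\in V}e^{\beta\langle u\circ g,v\rangle}.
\]
This function is smooth and convex. It satisfies $\omega_\beta\ge\omega$ and
$\omega_\beta(0)=\ln(2N)/\beta=o(1)$.

The following lemma is the main step. Hermite expansions of spin glass free
energies are used by Chatterjee~\cite{Chatterjee} in the study of
superconcentration and chaos. Damping high degrees to isolate a linear term is
familiar from Pisier's work on $K$-convexity~\cite{MS}.

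\begin{lemma}\label{lem:chaos}
Let $u\in(0,\xi]^\F$ and $a=\nabla\omega_\beta(u)$. Then $a\ge0$ and
$\E\|a\circ g\|_K\le1+o(1)$, uniformly in $u$ and $\F$.
\end{lemma}

\begin{proof}
Let $B(g)$ be the mean of $v$ under the Gibbs measure on $V$, whose weights are
proportional to $e^{\beta\langle u\circ g,v\rangle}$. Then $B(g)\in K$ and
$B(-g)=-B(g)$. Differentiating gives
\[
\partial_{S_1}\cdots\partial_{S_n}B_S=\beta^nu_{S_1}\cdots u_{S_n}\,
\operatorname{cum}(v_S,v_{S_1},\dots,v_{S_n}),
\]
where the joint cumulant is taken under the Gibbs measure. In particular,
$a_S=\E[g_SB_S]=\E\,\partial_SB_S\ge0$. The entries of $v$ are $\pm1$. By the
moment--cumulant formula, the cumulant is therefore at most
$\sum_\pi(|\pi|-1)!\le(n+1)^{n+1}$ in absolute value, where $\pi$ ranges over the
partitions of $n+1$ elements.

\emph{Symmetry.} For any $y\in\{\pm1\}^d$, entrywise multiplication by $\chi(y)$
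permutes $V$. Hence $B(\chi(y)\circ g)=\chi(y)\circ B(g)$. This operation also
preserves the law of $g$. So $\E\,\partial_{S_1}\cdots\partial_{S_n}B_S$ is
unchanged when multiplied by $\chi_S(y)\chi_{S_1}(y)\cdots\chi_{S_n}(y)$, and it
vanishes unless
\begin{equation}\label{eq:closed}
S_1\triangle\cdots\triangle S_n=S .
\end{equation}
The case $n=1$ shows that $B^{(1)}=a\circ g$. Since $B$ is odd, $B^{(n)}=0$ for
even $n$.

\emph{Low degrees.} Let $3\le n\le\ln^3d$ and $|S|=j$. If~\eqref{eq:closed} holds,
every element of $S$ lies in some $S_i$, and every other element of
$\bigcup_iS_i$ lies in at least two of them. So the union has at most $(nk-j)/2$
elements outside $S$. Choosing the union first and then each $S_i$, we count at
most $(d+1)^{(nk-j)/2}(nk+1)^{nk}$ tuples. By Fact~\ref{fact:hermite}(ii),
\[
\|B_S^{(n)}\|_{L^2}\le\big(d^{1+o(1)}\xi\big)^n\,d^{(nk-j)/4},
\]
where the $o(1)$ is uniform in $n$ because $n\le\ln^3d$. Let $p=2k/(k-1)\le3$. By
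Fact~\ref{fact:hermite}(iii), a bound of the same form holds in $L^p$. There are
at most $d^j$ sets of size $j$, and $j/p-j/4$ is largest at $j=k$. So
Fact~\ref{fact:bh} gives
\begin{align*}
\E\|B^{(n)}\|_K&\le C_k\Big(\sum_S\|B_S^{(n)}\|_{L^p}^p\Big)^{1/p}
\le\big(d^{1+o(1)}\xi\big)^n\,d^{(k-1)/2+k(n-1)/4}\\
&=d^{-(k-2)(n-3)/12-(\delta-o(1))n}.
\end{align*}
The sum of these bounds over $3\le n\le\ln^3d$ is $o(1)$.

\emph{High degrees.} Let $\rho=1-1/\ln d$. By Fact~\ref{fact:hermite}(i),
$\sum_n\rho^nB^{(n)}$ is an average of values of $B$, so it lies in $K$.
By~\eqref{eq:ball} and $|B_S|\le1$,
\[
\E\Big\|\sum_{n>\ln^3d}\rho^nB^{(n)}\Big\|_K\le\rho^{\ln^3d}\sqrt{|\F|}
\le e^{-\ln^2d}(d+1)^{k/2}=o(1).
\]
The triangle inequality now gives $\rho\,\E\|a\circ g\|_K\le1+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Normalize so that $\sum_T\alpha_T=\sum_Sw_S=1$. We first show that $\Gamma$ is
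large. Put $p'=2k/(k+1)$ and $r=k/(2k+1)$. Fact~\ref{fact:bh} and Jensen's
inequality give $\|u\|_{p'}=O(\omega(u))$. H\"older's inequality gives
$\|w\|_r\le\|u\|_{p'}^2\sum_Sw_S/u_S^2$. Hence $\|w\|_r=O(\Gamma)$. Since
$w_T\ge2^{-k}\alpha_T$ and $\alpha_T\le d^{-\gamma}$, we also have
$\|w\|_r\ge2^{-k}d^{\gamma(k+1)/k}$. Finally, interpolating between $\|w\|_r$ and
$\|w\|_1=1$ gives $G=\|w\|_{1/2}\le\|w\|_r^{k/(k+1)}$. By the choice of $\delta$,
\begin{equation}\label{eq:large}
\xi^{-2}=o(\Gamma)\qquad\text{and}\qquad G=o(\Gamma).
\end{equation}

\emph{Upper bound.} Take $u$ attaining $\Gamma$, and replace each $u_S$ by
$\min\{u_S,\xi\}$. This preserves $\omega(u)\le1$ and raises the objective by at
most $\xi^{-2}=o(\Gamma)$. Now $\|u\|_2^2\le\xi^{2-p'}\|u\|_{p'}^{p'}=o(1)$, so
Proposition~\ref{prop:upper} gives $\eps^2\opt\le(1+o(1))\Gamma$.

\emph{Lower bound.} Let $u$ minimize $\sum_Sw_S/u_S^2+2\Gamma\omega_\beta(u)$ over
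$(0,\xi]^\F$. Let $a=\nabla\omega_\beta(u)$ and $X=\sum_Sw_S/u_S^2$. The first-order
conditions say that $\Gamma a_S\le w_S/u_S^3$, with equality when $u_S<\xi$. By
convexity,
\[
\omega(u)\le\omega_\beta(u)\le\omega_\beta(0)+\langle a,u\rangle\le o(1)+X/\Gamma .
\]
The definition of $\Gamma$ gives $X\omega(u)^2\ge\Gamma$, so $X\ge(1-o(1))\Gamma$.
The sets with $u_S=\xi$ contribute at most $\xi^{-2}=o(\Gamma)$ to $X$. Therefore
\[
\sum_S(a_S^2w_S)^{1/3}\ \ge\ \Gamma^{-2/3}\sum_{S:\,u_S<\xi}\frac{w_S}{u_S^2}\ \ge\ (1-o(1))\,\Gamma^{1/3}.
\]
Apply Proposition~\ref{prop:lower} with $\kappa=1+o(1)$ from Lemma~\ref{lem:chaos}
and with $\eta=\sqrt{G/\Gamma}$. By~\eqref{eq:large}, we get
$\eps^2\opt\ge(1-o(1))\Gamma$.
\end{proof}

\subsection{All $k$-way Marginals}

Now let $\alpha_T=1$ for $|T|=k$, and $\alpha_T=0$ otherwise. A set $S$ of size
$j\le k$ has $w_S=2^{-k}\binom{d-j}{k-j}$. Since
$\binom dj\binom{d-j}{k-j}=\binom dk\binom kj$,
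\[
G=2^{-k}\binom dk\,W^2,\qquad\text{where }\ W=\sum_{j=0}^k\sqrt{\tbinom dj\tbinom kj}.
\]
The ground state energy of the Ising $k$-spin model is
\[
E_k=\lim_{d\to\infty}\Big(d\tbinom dk\Big)^{-1/2}\,\E\max_x\sum_{|S|=k}g_S\chi_S(x).
\]
This limit exists and is positive. It is given by the Parisi
formula~\cite{Talagrand,Panchenko}, whose zero-temperature form is due to
Auffinger and Chen~\cite{AC}. We do not need the formula itself.

\begin{theorem}\label{thm:kway}
Uniformly over $3\le k\le d/2$,
\begin{equation}\label{eq:kway}
\opt=(1+o(1))\,d\Big(E_k^2-2H\big(\tfrac k{d+k}\big)\Big)\frac G{\eps^2}.
\end{equation}
A mechanism with expected running time polynomial in the input and output sizes
has error at most the same expression with $2\ln2$ in place of $E_k^2$. Moreover,
$E_k^2\to2\ln2$ as $k\to\infty$.
\end{theorem}

Dividing by the number of cells, $2^k\binom dk$, and taking the square root gives
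the formula in the abstract. The last assertion of the theorem goes back to
Derrida~\cite{Derrida}, and it also follows from the proof below.
Table~\ref{tab} compares the result with earlier bounds.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|l|}
\hline
Result & Error per marginal, times $\eps$\\\hline
Fourier strategy, Laplace budgets~\cite{CPSY} & $O\big(k\sqrt{\binom dk\binom{d+k}k}\big)$\\\hline
Lower bound~\cite{KRSU} & $\tilde\Omega\big(\sqrt{\binom dk}\big)$\\\hline
Optimal order for fixed $k$~\cite{Nik} & $\Theta_k\big(d^{(k+1)/2}\big)$\\\hline\hline
Optimum (Theorem~\ref{thm:kway}) & $(1+o(1))\,W\sqrt{d\,(E_k^2-2H(k/(d+k)))}$\\\hline
Fast mechanism (Theorem~\ref{thm:kway}) & $(1+o(1))\,W\sqrt{d\,(2\ln2-2H(k/(d+k)))}$\\\hline
\end{tabular}
\caption{All $k$-way marginals, $3\le k\le d/2$. The error per marginal is $2^k$
times the root mean squared error per cell. Note that
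$\binom{d+k}k\le W^2\le(k+1)\binom{d+k}k$.}\label{tab}
\end{table}

For growing $k$ we use a different certificate for the lower bound. Put
\[
j^*=\frac{kd}{d+k},\qquad L=\big\{S\in\F:\ \big||S|-j^*\big|\le k^{2/3}\big\},\qquad
\Lambda^*=d\big(\ln2-H(j^*/d)\big).
\]
Since $j^*\le d/3$, we have $0.05d\le\Lambda^*\le0.7d$. By Stirling's formula,
every size $j$ that occurs in $L$ satisfies
\begin{equation}\label{eq:size}
\tbinom dj=Ne^{-\Lambda^*+o(d)} .
\end{equation}

\begin{lemma}\label{lem:rem}
Fix $\theta\in(0,1)$, and let $k\to\infty$ with $k\le d/2$. Define $a\in\R_{\ge0}^L$
by $a_S^2=2(1-\theta)\Lambda^*\sqrt{w_S/G_L}$. Then $\E\|a\circ g\|_K\le1+o(1)$.
\end{lemma}

The proof is in Appendix~\ref{app}.

\begin{proof}[Proof of Theorem~\ref{thm:kway}]
By passing to subsequences, it suffices to treat fixed $k$ and $k\to\infty$.

\emph{Fixed $k$.} Let $m=\binom dk$. Theorem~\ref{thm:dense} applies, so we
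evaluate $\Gamma$. By convexity and permutation symmetry, some optimal $u$ has a
common value $u_k$ on all sets of size $k$. Gaussian concentration shows that
taking absolute values changes $\E\max_x\sum_{|S|=k}g_S\chi_S(x)$ by $O(\sqrt m)$.
So the sets of size $k$ alone have $\omega$-norm $(E_k+o(1))u_k\sqrt{dm}$. As
$\omega$ is monotone, this gives $\Gamma\ge(1-o(1))E_k^2\,d\,2^{-k}m^2$.

The family $L'$ of smaller sets has $G_{L'}=O(d^{2k-1})$, so
$G=(1+o(1))2^{-k}m^2$. Give $L'$ budgets proportional to $w_S^{1/4}$, scaled to
have $\omega$-norm $d^{-1/4}$. By the Gaussian maximal inequality, they contribute
$O(d^{3/2}G_{L'})=o(dG)$ to the objective. Spend the remaining $1-d^{-1/4}$
uniformly on the sets of size $k$. This shows that $\Gamma=(1+o(1))E_k^2\,dG$.
Since $H(k/(d+k))\to0$, we obtain~\eqref{eq:kway}. Proposition~\ref{prop:fast},
applied to all of $\F$, gives error at most $(2\ln2+o(1))\,dG/\eps^2$.

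\emph{Growing $k$.} The sets of size $j$ contribute to $\sqrt G$ in proportion to
$\sqrt{P_j}$, where $P_j=\binom dj\binom k{k-j}/\binom{d+k}k$. This is a
hypergeometric distribution with mean $j^*$, so $P_j\le e^{-2(j-j^*)^2/k}$ by
Hoeffding's inequality. As $\sum_j\sqrt{P_j}\ge1$, we get
\[
\sqrt{G_{\F\setminus L}/G}\le(k+1)e^{-k^{1/3}}=o(1),\qquad G_L=(1-o(1))\,G .
\]
Apply Proposition~\ref{prop:fast} to $L$ with privacy parameter $(1-1/k)\eps$, and
to $\F\setminus L$ with parameter $\eps/k$. Together the two releases are
$\eps$-differentially private. The second has error $o(dG/\eps^2)$. In the first,
$M\ge\sum_L\sqrt{w_S}/\max_L\sqrt{w_S}\ge\binom dj$ for some size $j$ in $L$, so
$\Lambda\le\Lambda^*+o(d)$ by~\eqref{eq:size}. The total error is therefore at most
$(2+o(1))\Lambda^*G/\eps^2$.

For the lower bound, the vector in Lemma~\ref{lem:rem} satisfies
$\big(\sum_L(a_S^2w_S)^{1/3}\big)^3=2(1-\theta)\Lambda^*G_L$. Apply
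Proposition~\ref{prop:lower} with $\eta=d^{-1/2}$. Since $\theta$ is arbitrary,
$\opt=(2+o(1))\Lambda^*G/\eps^2$.

Finally, let $k\to\infty$, and choose $d=d(k)$ so large that $k/d\to0$ and the
estimate for fixed $k$ has relative error at most $1/k$. Comparing the two
estimates shows that $E_k^2\to2\ln2$. So the estimate for growing $k$ agrees
with~\eqref{eq:kway}.
\end{proof}

\noindent{\bf Absolute error.}
The open problem in~\cite{CPSY} is stated for the expected $L^1$ error per
marginal. The optimum for that measure is $\Theta(W\sqrt d/\eps)$, with absolute
constants. The upper bound follows from the fast mechanism, which treats all
marginals alike, and Jensen's inequality. For the lower bound, suppose that every
marginal has expected $L^1$ error at most $2^k\lambda$ on every database. Multiply
all records by a common uniform sign vector before running the mechanism, and
undo this on the output. Then every cell has expected absolute error at most
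$\lambda$. The cellwise median of five independent runs is
$5\eps$-differentially private, and its error in a cell exceeds $t$ with
probability at most $10(\lambda/t)^3$. Its mean squared error per cell is thus
$O(\lambda^2)$, and Theorem~\ref{thm:kway} applies.

\smallskip\noindent{\bf Time cost.}
The density in Proposition~\ref{prop:upper} is log-concave, and evaluating $\Psi$
is a convex quadratic program with $2N$ constraints. As with the $K$-norm
mechanism~\cite{HT}, it can be sampled approximately in time polynomial in
$N$~\cite{LV}. Our privacy claim for it concerns the exact distribution. The fast
mechanism needs only uniform, Poisson, Laplace and Gaussian variables, and never
enumerates the domain. For fixed $k$, its root mean squared error is
asymptotically within a factor $\sqrt{2\ln2}/E_k$ of the optimum. The numerical
estimate $E_3\approx1.15$ from the physics of this model~\cite{Gardner}, which we
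do not use in any proof, puts this factor at about $1.02$ for $k=3$.

\section{Concluding Remarks}\label{sec:concl}

On dense workloads of fixed order at least three, and on all $k$-way marginals for
$3\le k\le d/2$, the Fourier strategy with non-uniform budgets and nearly Gaussian
noise is asymptotically optimal among all purely private mechanisms. The results
are asymptotic, and we have not optimized the lower-order terms.

Some restriction on the workload is necessary. For all 1-way marginals,
$\Gamma\sim d^3/\pi$, while $K$-norm noise for the cube has error asymptotic to
$d^3/(6\eps^2)$. For all 2-way marginals the counting argument in
Lemma~\ref{lem:chaos} just fails, and we have not determined the constant. We also
do not know whether, for fixed $k\ge3$, the constant $E_k$ can be attained in time
polynomial in $d$.

\appendix
\section{Omitted Proofs}\label{app}

For $y\in\{\pm1\}^d$, let $\rho_j(y)$ be the average of $\chi_S(y)$ over all $S$ of
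size $j$, and let $R=\rho_1(y)$. We need a known estimate for Krawtchouk
polynomials~\cite{Tao,DILV}, and include its short proof.

\begin{lemma}\label{lem:kraw}
Let $1\le j\le d/2$, and let $r\le d/2$ be the number of occurrences of the less
frequent sign in $y$. Then $|\rho_j(y)|\le(R^2+j/d)^{j/2}$ and
$|\rho_j(y)|\le e^{-jr/(2d)}$.
\end{lemma}

\begin{proof}
Differentiate $\prod_i(z-y_i)$ a total of $d-j$ times. By Rolle's theorem the
result has $j$ real roots, and their elementary symmetric means are
$\rho_1,\dots,\rho_j$. Apply the AM--GM inequality to the squares of these roots,
and use $\rho_2=(dR^2-1)/(d-1)$. This gives
\[
|\rho_j|^{2/j}\le j\rho_1^2-(j-1)\rho_2=R^2+\tfrac{j-1}{d-1}(1-R^2),
\]
which proves the first bound. For the second we may assume that $y$ has $r\ge1$
minus signs. Then $\rho_j(y)=\E(-1)^{|S\cap S'|}$ for independent uniform sets of
sizes $j$ and $r$, so we may exchange $j$ and $r$ in the display. As
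$(r-1)/(d-1)\le1/2$, we get $|\rho_j|^{2/r}\le(1+(1-2j/d)^2)/2\le1-j/d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rem}]
Let $t^2=2(1-\theta)\Lambda^*$ and $p_S=\sqrt{w_S/G_L}$, so that $\sum_Lp_S=1$ and
$a_S=t\sqrt{p_S}$. The field $f(x)=\sum_{S\in L}\sqrt{p_S}\,g_S\chi_S(x)$ has
variance $1$ at each point. Let $P=\Pr[|f(x)|\ge t]=e^{-t^2/2-O(\ln d)}$, and
define
\[
\psi(z)=\operatorname{sign}(z)\,\mathbf 1[|z|\ge t]/P,\qquad
B=\E_x\big[\psi(f(x))\,\chi(x)\big]\in\R^L .
\]
Then $\E\|B\|_K\le\E|\psi(f(x))|=1$. Let $c_n$ be the coefficients of $\psi$ in the
orthonormal Hermite basis. They vanish for even $n$, and $c_1\ge t$. The linear
term of $\psi$ contributes $(c_1/t)\,a\circ g$ to $B$. By~\eqref{eq:ball}, it
suffices to show that the remainder $B'=B-(c_1/t)\,a\circ g$ has
$\E\|B'\|_2^2=o(1)$.

Put $Q(\rho)=\sum_{n\ge3}c_n^2\rho^n$. Let $\bar\rho(y)$ be the maximum of
$|\rho_j(y)|$ over the sizes $j$ that occur in $L$. For large $k$, these sizes
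satisfy $k/2\le j\le k$. The correlation of $f(x)$ and $f(x\circ y)$ is
$\sum_Lp_S\chi_S(y)$, which is an average of the $\rho_j(y)$. Therefore, with $y$
uniform,
\begin{equation}\label{eq:residual}
\E\|B'\|_2^2=\E_y\Big[\sum_{S\in L}\chi_S(y)\cdot Q\Big(\sum_{S\in L}p_S\chi_S(y)\Big)\Big]
\le|L|\;\E_y\big[\bar\rho\,Q(\bar\rho)\big].
\end{equation}
Fact~\ref{fact:hermite}(iii) gives $Q(\rho)\le P^{-2\rho/(1+\rho)}$ on $[0,1]$. In
particular $Q(1)\le1/P$, and $Q(\rho)\le e^{2d\rho}$ for large $d$. Since
$Q(\rho)/\rho^3$ is nondecreasing, comparing with $\rho=1/d$ yields
\begin{equation}\label{eq:Q}
Q(\rho)\le e^2(d\rho)^3e^{2d\rho}\qquad(0\le\rho\le1).
\end{equation}

Fix $\delta\in(0,1/4)$ with $H(\delta)\le\theta/40$, and let $r=r(y)$ be as in
Lemma~\ref{lem:kraw}. At most $2e^{dH(\delta)}$ points $y$ have $r\le\delta d$.
By~\eqref{eq:size}, their contribution to the right side of~\eqref{eq:residual} is
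at most
\[
\frac{2|L|\,e^{dH(\delta)}}{NP}=e^{-\theta\Lambda^*+dH(\delta)+o(d)}=o(1).
\]
For the points with $r>\delta d$ we use~\eqref{eq:Q}, and distinguish two cases.

\emph{Case $k\ge\ln^4d$.} Lemma~\ref{lem:kraw} gives
$\bar\rho\le e^{-k\delta/4}\le1/d$ at these points. Also
$\E_y\rho_j^2=1/\binom dj$, and consecutive binomial coefficients differ by a
factor of at most $d$. Hence $|L|\,\E_y\bar\rho^2\le(k+1)^2d^{2k^{2/3}}=e^{o(k)}$.
The contribution is at most $O(d^3)\,e^{o(k)}e^{-k\delta/2}=o(1)$.

\emph{Case $k<\ln^4d$.} Now $|L|\le d^k$, and all sizes in $L$ are $(1-o(1))k$. If
$|R|\le d^{-2/5}$, then Lemma~\ref{lem:kraw} gives $\bar\rho\le d^{-k/3}$ for large
$k$. These points contribute $O(d^{k+3-4k/3})=o(1)$. If $d^{-2/5}<|R|\le1-2\delta$,
then $R^2+k/d\le\min\{2R^2,1-\delta\}$, so
\[
\bar\rho\le2R^2(1-\delta)^{k/4-1}\le R^2/8 .
\]
By Hoeffding's inequality, each of the $d+1$ values of $R$ has probability at most
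$e^{-dR^2/2}$. So these points contribute at most
$O(d^{k+4})\,e^{-d^{1/5}/4}=o(1)$.
\end{proof}

\end{document}
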